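\documentclass[10pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{remark}{\bf Remark}
\def\bfS{\mathbf S}\def\bfB{\mathbf B}\def\bfV{\mathbf V}\def\bfI{\mathbf I}
\def\bfC{\mathbf C}\def\bfE{\mathbf E}\def\bfR{\mathbf R}\def\bfH{\mathbf H}
\def\bfX{\mathbf X}\def\bfY{\mathbf Y}\def\bfZ{\mathbf Z}\def\bfF{\mathbf F}
\def\clD{\mathcal D}\def\clH{\mathcal H}\def\clS{\mathcal S}
\def\bE{\mathbb E}\def\herm{\mathsf H}\def\tr{\mathsf{Tr}}\def\snr{\mathsf{snr}}

\begin{document}
\title{How Much of the Channel Subspace Can a Coprime Array See?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A hybrid massive MIMO receiver with $M$ antennas may try to learn the dominant $p$-dim subspace of a user from a coprime subarray of about $2\sqrt M$ antennas. The existing guarantee for this scheme assumes that the subarray measures every lag of the Toeplitz channel covariance. It measures about half of them. We ask how far positivity and low rank can supply the rest, when the goal is to capture signal power.

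Suppose that the best $p$-dim beamformer misses at most a fraction $\epsilon$ of the power. For the standard coprime array and $p\le c\sqrt M$, we prove that the best relative efficiency that any estimator can guarantee with unlimited training is of order $\min\{1,\log^2(1/\epsilon)/p\}$, independently of $M$. For channels of rank at most $p$, the required training length is $e^{\Theta(\sqrt p)}$ up to factors polynomial in $M$, against $O(p)$ for a hole-free array of the same size. No grid or angular separation is assumed. For unrestricted channels we find the minimax efficiency exactly, and show that it is attained by discarding every lag beyond the first hole.
\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{onsider} a base-station with a uniform linear array of $M$ antennas and only $m\ll M$ RF chains. Two-stage precoders such as Joint Spatial Division and Multiplexing \cite{jsdm} need, for each user, a $p$-dim subspace that holds most of the user's power. Haghighatshoar and Caire \cite{hc} proposed to learn it from a coprime subarray \cite{coprime}, formed by the antennas whose index is a multiple of $q_1$ or of $q_2$, where $q_1q_2\approx M$. They judge an estimate by its \emph{relative efficiency} $\Gamma_p$, the power it captures divided by the power captured by the best $p$-dim beamformer. For concentrated channels and a fixed signal-to-noise ratio (SNR), their analysis gives $\Gamma_p\approx1$ after $O(p)$ snapshots.

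That analysis assumes that the subarray is a \emph{complete cover}, meaning that every lag below $M$ is a difference of two selected positions. The missing lags, or \emph{holes}, are treated in \cite{hc} as a negligible minority. However, for $M=q_1q_2$ there are $(q_1-1)(q_2-1)/2\approx M/2$ of them. This need not be harmful. The covariance is positive semi-definite (PSD) and nearly of rank $p$, and if it has rank at most $p\le m$, then the measured lags determine all the others. Moreover, $\Gamma_p$ does not ask for the angles of arrival to be resolved. It is therefore natural to ask: \emph{what relative efficiency can be guaranteed from the coprime subarray as it is, holes included?}

\subsection{Contribution}

We answer this question with matching upper and lower bounds. Let $L$ be the first hole.
\begin{itemize}
\item For unrestricted channels, we give the minimax efficiency in closed form, for every $p$ and every $M\ge q_1q_2$. It depends on the subarray only through $L$ (Theorem \ref{thm:exact}).
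\item Our main result concerns $M=q_1q_2$ and channels that leak at most a fraction $\epsilon$ of their power outside $p$ dimensions. The minimax efficiency is of order $\min\{1,\log^2(1/\epsilon)/p\}$ (Theorem \ref{thm:main}). Hence the array supports about $\log^2(1/\epsilon)$ dimensions, however large it is.
\item For $M>q_1q_2$, small fixed leakage and large $p\le L$, the minimax efficiency is close to $L/M$ (Theorem \ref{thm:general}).
\item With no leakage at all, the holes are paid for in training, which must last $e^{\Theta(\sqrt p)}$ snapshots (Theorem \ref{thm:training}).
\end{itemize}

\noindent{\bf Notation.} We write $[n]=\{0,\dots,n-1\}$, $e(x)=e^{j2\pi x}$, and $|x|_\circ$ for the distance from $x$ to the nearest integer. Logarithms are natural. For a matrix, $s_1\ge s_2\ge\cdots$ are the singular values, $\|\cdot\|_{(p)}$ is the sum of the $p$ largest, $\|\cdot\|_*$ is the sum of all, and $\|\cdot\|$ is the Frobenius norm. The leading $K\times K$ block of $\bfS$ is $\bfS_K$. For a function on $[0,1)$, $\|\cdot\|_1$ is the $L^1$ norm. The letters $c,C$ denote positive absolute constants, and $C_\delta$ depends only on $\delta$.

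\section{Related Work}

The earlier results closest to ours fall into three groups.

\subsection{Coarray Interpolation}
The holes of coprime arrays and their positions are well known \cite{coprime,qin}, and nested arrays avoid them \cite{nested}. Holes are commonly filled by PSD Toeplitz completion \cite{abramovich} or nuclear-norm minimization \cite{liu}. With exact data, fewer than $L$ sources are recovered by Carath\'eodory's uniqueness theorem, and \cite{dacosta} treats exact recovery from sparse arrays by a small semi-definite program. These statements correspond to $\epsilon=0$ and infinite training. We are not aware of an earlier determination of their stability on a coprime array.

\subsection{Low-rank Toeplitz Recovery}
The stability bounds of \cite{qiao,tan} assume separated sources. Separation is avoided in \cite{lawrence} for circulant matrices and in \cite{musco} for Toeplitz matrices, but there the algorithm chooses at random which entries to read. Here the entries are fixed by the array, and the scattering is arbitrary.

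\subsection{Inequalities for Exponential Sums}
The general tools for continuing a sum of $p$ exponentials are the Tur\'an--Nazarov inequality \cite{nazarov} and extrapolation bounds such as \cite{zhang}. They lose a factor $e^{O(p)}$, which would suggest a threshold at $p\approx\log(1/\epsilon)$. We show that the true exponent for the coprime array is $\sqrt p$.

Our proofs borrow several ideas. Dirac combs are the classical extremal examples for uncertainty principles \cite{donoho}. Recovering the sparse rows of a table first, and then its columns, is familiar from product codes and from two-dimensional sparse Fourier transforms \cite{ghazi}. We develop a version of this that needs only an eigenvalue tail bound. We also use the Remez inequality \cite{borwein,remez} and a classical minimum-modulus argument.

\section{Channel Model and Problem Statement}

We use the model of \cite{hc}, with directions rescaled to $u\in[0,1)$. The array response is $[\mathbf a(u)]_k=e(ku)$, $k\in[M]$. A scattering measure $\gamma$, normalized to unit mass, gives the covariance
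\[
\bfS(\gamma)=\int\mathbf a(u)\mathbf a(u)^\herm\,d\gamma(u),\qquad [\bfS]_{k,l}=f(k-l),\qquad f(k)=\int e(ku)\,d\gamma(u).
\]
These are exactly the PSD Toeplitz matrices with unit diagonal.

Throughout, $q_1,q_2$ are coprime, $2\le q_1<q_2\le2q_1$, and $M\ge Q:=q_1q_2$. In particular, $(q_1+q_2)^2\le4.5Q$. The selected antennas are
\[
\clD=\{k\in[M]:\ q_1\mid k\ \text{ or }\ q_2\mid k\},
\]
and $\bfB$ is the corresponding $m\times M$ selection matrix. We call the array \emph{standard} if $M=Q$. The receiver sees $T$ independent snapshots with law $\mathcal{CN}(\mathbf 0,\bfB\bfS\bfB^\herm+\sigma^2\bfI)$, where $\sigma^2=1/\snr$ is known. It returns an $M\times p$ matrix $\bfV$ with orthonormal columns, whose relative efficiency is
\[
\Gamma_p=\tr(\bfV^\herm\bfS\bfV)/\|\bfS\|_{(p)}.
\]

Let $\clS_p(\epsilon)$ be the set of covariances with $\|\bfS\|_{(p)}\ge(1-\epsilon)M$. This is the condition $\eta_p\ge1-\epsilon$ of \cite{hc}. The class $\clS_p(0)$ consists of the covariances of rank at most $p$, and $\clS_p(1)$ contains all covariances. Every $\bfS\in\clS_p(\epsilon)$ splits as
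\begin{equation}\label{eq:split}
\bfS=\bfR+\bfE,\qquad \bfR,\bfE\succeq\mathbf 0,\qquad \operatorname{rank}\bfR\le p,\qquad \tr(\bfE)\le\epsilon M.
\end{equation}
We study the \emph{minimax efficiency}
\[
\Gamma_p^*(\epsilon)=\sup_{\bfV}\ \inf_{\bfS\in\clS_p(\epsilon)}\bE[\Gamma_p],
\]
where $\bfV$ ranges over all functions, possibly randomized, of the exact \emph{sketch} $\bfB\bfS\bfB^\herm$.

\begin{remark}
Snapshots can be simulated from the sketch. An upper bound on $\Gamma_p^*(\epsilon)$ therefore applies to every estimator, at every training length and every SNR. \hfill$\lozenge$
\end{remark}

\section{Coprime Sampling and Proposed Estimators}

\subsection{Holes of the Sampling Operator}
Let $\clH$ be the set of positive integers that are not differences of two elements of $\clD$. It consists of the holes and of all integers $k\ge M$. Let $L=\min\clH$. Part 3 below is known \cite{qin}. Part 1 is the source of all our converse bounds.

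\begin{proposition}\label{prop:holes}
\begin{enumerate}
\item If $k,k'\in\clH$, then $k+k'$, $k+q_1$ and $k+q_2$ belong to $\clH$.
\item $L>M-Q$. If $\rho$ is the remainder of $M$ modulo $Q$, then $0\le L-M+\max\{\rho,Q-\rho\}\le q_1+q_2$.
\item If $M=Q$, the holes are the numbers $aq_1+bq_2<M$ with $a,b\ge1$, and $L=q_1+q_2=m+1$. \hfill$\square$
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
Let $y_1(k)\in\{1,\dots,Q\}$ be the least positive multiple of $q_1$ congruent to $k$ modulo $q_2$, and define $y_2(k)$ by exchanging $q_1$ and $q_2$. Antenna $0$ is a multiple of both numbers. Hence $k\ge1$ is a difference of $\clD$ if and only if some pair $x,x+k\in[M]$ has one member divisible by $q_1$ and the other by $q_2$. The least $x\ge0$ with $q_1\mid x$ and $q_2\mid x+k$ is $Q-y_1(k)$, and symmetrically for the other order. Thus
\begin{equation}\label{eq:holes}
k\in\clH\iff\max\{y_1(k),y_2(k)\}\le k-(M-Q).
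\end{equation}
Part 1 follows from $y_i(k+k')\le y_i(k)+y_i(k')$, $y_i(k+q_l)\le y_i(k)+q_l$ and $M\ge Q$.

The bound $L>M-Q$ follows from $y_i\ge1$. By the Chinese remainder theorem and \eqref{eq:holes}, $\clH$ consists of the numbers $y_1+y_2+iQ$, where $y_l$ is a multiple of $q_l$ in $[1,Q]$ and $\min\{y_1,y_2\}\ge M-(i+1)Q$. For $i=\lfloor M/Q\rfloor-1$, the least such number exceeds $M-Q+\rho$ by an amount in $[0,q_1+q_2]$. For larger $i$, the least is $M-\rho+q_1+q_2$. A smaller $i$ is possible only if $\rho=0$, and gives $M$. This proves part 2.

For $M=Q$, \eqref{eq:holes} holds for $k=aq_1+bq_2$ with $a,b\ge1$. Conversely, a hole has $y_1(k)\le k$ and $q_1\nmid k$, so $k=y_1(k)+(k-y_1(k))$ is of this form.
\end{IEEEproof}

\subsection{Algorithm 1: First-Hole Truncation (FHT)}
The block $\bfS_L$ can be read from the sketch. For $p\le L$, FHT returns its $p$ dominant eigenvectors, padded with zeros. For $p>L$, it returns $p$ columns of $\bfI_M$.

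\subsection{Algorithm 2: Low-Rank Completion (LRC)}
LRC has a parameter $K\ge p$. It picks any $\bfS'\in\clS_p(\epsilon)$ with the observed sketch, and returns the $p$ dominant eigenvectors of $\bfS'_K$, padded with zeros. The analysis determines the aperture $K$ up to which the completion can be trusted. The search for $\bfS'$ is not convex, and we make no claim about its complexity.

\section{Performance Analysis and Discussion}

We begin with unrestricted channels. All four theorems are proved in Appendix \ref{app:proofs}.

\begin{theorem}\label{thm:exact}
Write $M=nL+r$ with $0\le r<L$. For every $1\le p\le M$,
\[
\Gamma_p^*(1)=\frac{p}{\min\{M,\ np+\min\{p,r\}\}},
\]
and FHT attains this value. If $p\ge L$, then $\Gamma_p^*(\epsilon)=p/M$ for every $\epsilon\in[0,1]$. \hfill$\square$
\end{theorem}

The next theorem is our main result. It covers the regime that motivates subspace estimation, in which few dimensions carry nearly all the power.

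\begin{theorem}\label{thm:main}
Let $M=Q$ and $0<\epsilon\le1/4$.
\begin{enumerate}
\item For $1\le p\le c\sqrt M$,
\[
c\min\Big\{1,\frac{\log^2(1/\epsilon)}{p}\Big\}\le\Gamma_p^*(\epsilon)\le C\min\Big\{1,\frac{\log^2(1/\epsilon)}{p}\Big\}.
\]
\item For every $\delta\in(0,1)$, if $C_\delta\,p\le\min\{\log^2(1/\epsilon),\sqrt M\}$, then $\Gamma_p^*(\epsilon)\ge(1-\delta)q_1/q_2$.
\end{enumerate}
Both lower bounds are attained by LRC. \hfill$\square$
\end{theorem}

For arrays that extend beyond one period $Q$, the leading constant can be identified.

\begin{theorem}\label{thm:general}
Let $M\ge Q$, $p\le L$, $0<\epsilon\le1/4$ and $0<\delta\le1$. Then
\[
(1-2\epsilon)\frac LM\le\Gamma_p^*(\epsilon)\le(1+\delta)\frac LM+C_\delta\frac{\log^2(1/\epsilon)}{p}.
\]
The lower bound is attained by FHT. \hfill$\square$
\end{theorem}

For $p<L$, Carath\'eodory's theorem gives $\Gamma_p^*(0)=1$. The last theorem gives the cost of using this fact.

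\begin{theorem}\label{thm:training}
Let $M=Q$ and $C\le p\le c\sqrt M$. Let $T^*$ be the shortest training length for which some estimator achieves $\bE[\Gamma_p]\ge1/3$ for all $\bfS\in\clS_p(0)$. Then
\[
\frac{e^{c\sqrt p}}{M\,\snr^2}\le T^*\le M^2\Big(1+\frac1\snr\Big)^2e^{C\sqrt p}.
\]
In particular, $\log T^*=\Theta(\sqrt p)$ at fixed SNR when $p\gg\log^2M$. \hfill$\square$
\end{theorem}

\begin{remark}
Take standard arrays with $q_2/q_1\to1$ and $p=o(\sqrt M)$. By Theorem \ref{thm:main}, the minimax efficiency tends to $1$ if $p\ll\log^2(1/\epsilon)$, and to $0$ if $p\gg\log^2(1/\epsilon)$. For fixed $\epsilon\in(0,1/4]$, the first three theorems give $\Gamma_p^*(\epsilon)=\Theta(1/p+p/M)$ for all $p$. From $p=m+1$ on, no estimator has a better guarantee than one that ignores the data. \hfill$\lozenge$
\end{remark}

\begin{remark}
A denser coprime array reduces the loss but does not remove it. For $q_2/q_1\to1$ and bounded $M/Q$, we have $m\sim2M/\sqrt Q$, so Proposition \ref{prop:holes} gives $L/M\le1-2M/m^2+o(1)$. In contrast, a nested array \cite{nested} with about $2\sqrt M$ antennas is a complete cover, so the analysis of \cite{hc} applies to it. \hfill$\lozenge$
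\end{remark}

\begin{remark}
The simulations of \cite{hc} use $M=80$, $q_1=7$ and $q_2=9$. Here $L=39$, and Theorem \ref{thm:exact} gives $\Gamma_p^*(1)=p/(2p+2)$ for $2\le p\le39$. This does not conflict with the good results reported there, which concern piecewise smooth scattering functions whose correlations decay with the lag. Our statements are about the worst case. The constants in Theorems \ref{thm:main}--\ref{thm:training} are far from optimized, and those theorems should be read as scaling laws. \hfill$\lozenge$
\end{remark}

\section{Conclusion}
Positivity and approximate low rank do fill the holes of a standard coprime array, but only up to a lag of order $M\log^2(1/\epsilon)/p$. This fixes the order of the efficiency that can be guaranteed, and the exponent of the training length. It remains open whether a polynomial-time estimator attains Theorem \ref{thm:main}, and how $\Gamma_p^*(\epsilon)$ depends on small $\epsilon$ when $c\sqrt M<p<L$.

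\appendices

\section{Overview of Polynomial Inequalities}

We collect three tools of a standard kind. The first is the Jackson kernel.

\begin{proposition}\label{prop:kernel}
For integers $d\ge1$ and $\ell\ge2$, there is a trigonometric polynomial $\Phi\ge0$ of degree at most $d$ and integral $1$ whose mass on $\{|x|_\circ>2\ell/d\}$ is at most $e^{-\ell}$. \hfill$\square$
\end{proposition}
\begin{IEEEproof}
Let $n=\lfloor d/\ell\rfloor+1$ and $F(x)=|\sin(\pi nx)/(n\sin\pi x)|$. Take $\Phi$ proportional to $F^{2\ell}$, which has degree $\ell(n-1)\le d$. We have $F\ge2/\pi$ on $|x|\le1/(2n)$, and $F\le1/(2n|x|_\circ)$ everywhere. The mass of $\Phi$ on $\{|x|_\circ>2/n\}$ is therefore at most $\frac4{2\ell-1}(\pi/8)^{2\ell}\le e^{-\ell}$, and $2/n<2\ell/d$.
\end{IEEEproof}

The Remez inequality \cite[Theorem 1.2]{remez} states the following. If a polynomial of degree $n$ is bounded by $1$ on the unit circle outside a set of arc length at most $s<2\pi$, then it is bounded on the whole circle by $T_n(\sec(s/4))$, where $T_n$ is the Chebyshev polynomial. We need its integral form.

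\begin{proposition}\label{prop:remez}
Let $G(\xi)=\sum_{b=0}^n g_be(b\xi)$, and let $E\subset[0,1)$ have measure at most $\rho$, where $0<\rho\le1/8$. Then $\|G\|_1\le2e^{4n\rho}\int_{E^c}|G|$. \hfill$\square$
\end{proposition}
\begin{IEEEproof}
Put $I=\int_{E^c}|G|$. By Markov's inequality, $|G|\le I/\rho$ outside a set of measure $2\rho$. Since $T_n(\sec\pi\rho)\le(\sec\pi\rho+\tan\pi\rho)^n\le e^{4n\rho}$, we get $\max|G|\le e^{4n\rho}I/\rho$. Hence $\int_E|G|\le e^{4n\rho}I$.
\end{IEEEproof}

The third tool continues a sequence that nearly obeys a short recurrence.

\begin{proposition}\label{prop:extra}
Let $J\ge1$, $N\ge2J$ and $x_0,\dots,x_N\in\mathbb C$. Let $\bfH=[x_{t+t'}]$, with $t\in[N-J+2]$ and $t'\in[J]$. For $0\le t\le N$,
\[
|x_t|\le44^J\Big[4^t\Big(s_J(\bfH)+\sum_{l<J}|x_l|\Big)+2^{t-N}\sum_{l>N-J}|x_l|\Big].
\]
\hfill$\square$
\end{proposition}
\begin{IEEEproof}
Let $\mathbf v$ be a unit vector with $\|\bfH\mathbf v\|=s_J(\bfH)$. Put $P(z)=\sum_{l<J}v_lz^{J-1-l}$ and $X(z)=\sum_{l\le N}x_lz^l$. Denote the two sums in the statement by $\Sigma_0$ and $\Sigma_1$. The coefficients of $PX$ of degrees $J-1,\dots,N$ are the entries of $\bfH\mathbf v$. Those of lower degree are bounded by $\Sigma_0$, and those of higher degree by $\Sigma_1$. Thus, for $|z|=r\le1/2$,
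\[
|P(z)X(z)|\le2\big(s_J(\bfH)+\Sigma_0\big)+r^N\Sigma_1.
\]
Let $z_i$ be the roots of $P$, of which there are at most $J-1$. Since $\max_{|z|=1}|P|\ge1$,
\[
\min_{|z|=r}|P(z)|\ge\prod_i\frac{\big|r-|z_i|\big|}{1+|z_i|}.
\]
Average the logarithm of one factor over $r\in[1/4,1/2]$. The result is at least $-\log4$ if $|z_i|\ge1$, and at least $-\log(8e)-\log2>-\log44$ otherwise. So for some $r$ in this interval, $|P|\ge44^{1-J}$ on $|z|=r$. Cauchy's estimate $|x_t|\le r^{-t}\max_{|z|=r}|X|$ completes the proof.
\end{IEEEproof}

\section{Analysis and Proof Techniques}\label{app:proofs}

\subsection{Analysis of FHT}

\noindent{\bf Proof of Theorem \ref{thm:exact}:}
Let $\gamma_\phi$ be uniform on the $L$ points $\phi+i/L$, where $\phi$ is uniform on $[0,1)$. Then $f(k)=e(k\phi)$ if $L\mid k$, and $f(k)=0$ otherwise. By Proposition \ref{prop:holes}, all positive multiples of $L$ lie in $\clH$, so the sketch is $\bfI_m$ for every $\phi$. Since $\bE[\bfS(\gamma_\phi)]=\bfI_M$, every estimator captures a mean power of exactly $p$.

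The matrix $\bfS(\gamma_\phi)$ is a direct sum of rank-one blocks, one for each residue class modulo $L$. Its nonzero eigenvalues are $n+1$, taken $r$ times, and $n$, taken $L-r$ times. This gives the upper bound. For $p\ge L$, these channels lie in $\clS_p(0)$, and $p$ columns of $\bfI_M$ always achieve $\Gamma_p\ge p/M$.

Now let $p\le L$, so that FHT captures $\|\bfS_L\|_{(p)}$. Write $\bfS=\bfF^\herm\bfF$, and cut $\bfF$ into $n$ blocks of $L$ consecutive columns and one block of $r$ columns. The triangle inequality applied to $\bfF\bfF^\herm=\sum_i\bfF_i\bfF_i^\herm$, together with the Toeplitz property, gives
\[
\|\bfS\|_{(p)}\le n\|\bfS_L\|_{(p)}+\|\bfS_r\|_{(p)}.
\]
The last term is at most $\|\bfS_L\|_{(p)}$. It is also at most $r\le(r/p)\|\bfS_L\|_{(p)}$, because $\bfS_L$ has unit diagonal. Hence $\Gamma_p\ge p/(np+\min\{p,r\})$. \hfill$\blacksquare$

\medskip
We also record that, for $\bfS\in\clS_p(\epsilon)$ and $p\le K\le M$,
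\begin{equation}\label{eq:block}
\|\bfS_K\|_{(p)}\ge(1-2\epsilon)K.
\end{equation}
Indeed, $\bfS$ has $\lfloor M/K\rfloor\ge M/(2K)$ disjoint diagonal blocks equal to $\bfS_K$. On one of them, the matrix $\bfE$ of \eqref{eq:split} has trace at most $2\epsilon K$, while $\bfR$ has rank at most $p$.

\subsection{Concentrated Channels with a Common Sketch}

The combs used above have $L$ rays. We now fade out all but $p$ rays, using a window that keeps the position of the comb invisible.

\begin{proposition}\label{prop:hard}
Under the assumptions of Theorem \ref{thm:general}, let $\kappa=\delta/25$ and $U=(1+\delta)L/M+C_\delta\log^2(1/\epsilon)/p$, with $C_\delta$ large enough. If $U<1$, there is a random scattering measure $\gamma$ such that:
\begin{enumerate}
\item all realizations have the same sketch;
\item every realization has mass at least $1-\kappa\epsilon$ on at most $p$ points;
\item $\bE[\bfS(\gamma)]\preceq(1-\kappa)U\frac Mp\,\bfI$. \hfill$\square$
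\end{enumerate}
\end{proposition}
\begin{IEEEproof}
\emph{Parameters.} Put $s=q_1+q_2$ and
\[
\ell=\Big\lceil\log\frac2{\kappa^2\epsilon}\Big\rceil,\qquad \beta=\frac{(2\ell/\kappa)^2}{p},\qquad d=\big\lceil\beta s+\sqrt{\beta L}\big\rceil,\qquad N=L+ds.
\]
Since $\beta L\ge\beta p\ge1$, we have $d\le\beta s+2\sqrt{\beta L}$. Therefore
\begin{equation}\label{eq:N}
d^2\ge\beta N,\qquad N\le(\sqrt L+s\sqrt\beta)^2\le(1+\kappa)L+4.5(1+1/\kappa)\beta M.
\end{equation}
The assumption $U<1$ gives $\delta L<M-L<Q$. For large $C_\delta$, it also gives $\beta\le\delta/100$. Hence $d\le0.03q_1+0.2\sqrt Q<q_1$. Set $\tau=2\ell/d$ and $2R=(1-5\kappa)\sqrt{p/N}$. By \eqref{eq:N}, $\tau\le\kappa\sqrt{p/N}$, so
\begin{equation}\label{eq:R}
2(R+2\tau)\le(1-\kappa)\sqrt{p/N}<1.
\end{equation}

\emph{The window.} For $r<1/2$, let $w_r$ be the circular convolution of the indicator of $[-r,r]$ with the kernel of Proposition \ref{prop:kernel}. Put $W_r(u)=w_r(q_1u)w_r(q_2u)$. Then $0\le W_r\le1$, and the frequencies of $W_r$ lie in
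\[
\Omega=\{aq_1+bq_2:\ |a|,|b|\le d\}\subset(-N,N).
\]
The equation $aq_1+bq_2=0$ forces $q_2\mid a$ and $q_1\mid b$. Consequently,
\begin{equation}\label{eq:indep}
\int_0^1 v_1(q_1u)\,v_2(q_2u)\,du=\int_0^1 v_1\int_0^1 v_2
\end{equation}
for bounded periodic $v_1,v_2$, provided that one of them is a trigonometric polynomial of degree less than $q_1$. In particular, $\int W_r=4r^2$. Since $\Omega\subset(-N,N)$, the average of $W_r$ over the points $u_i=\phi+i/N$, $i\in[N]$, is also $4r^2$, for every $\phi$. So
\[
\gamma_\phi=\frac1{4R^2N}\sum_{i\in[N]}W_R(u_i)\,\delta_{u_i}
\]
is a probability measure, where $\delta_u$ denotes a point mass.

\emph{The sketch.} Writing $W_R(u)=\sum_{\omega\in\Omega}\widehat W(\omega)e(\omega u)$, the correlations of $\gamma_\phi$ are
\[
f(k)=\frac1{4R^2}\sum_{\omega\in\Omega:\ N\mid k+\omega}\widehat W(\omega)\,e((k+\omega)\phi).
\]
By Proposition \ref{prop:holes}, $N+\Omega\subset\clH$, and hence $iN+\Omega\subset\clH$ for all $i\ge1$. As $\Omega=-\Omega$, only the term $\omega=-k$ can contribute at a measured lag $k$. The sketch is thus independent of $\phi$.

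\emph{Concentration.} Let $A$ be the set of $u$ with $|q_1u|_\circ\le R+\tau$ and $|q_2u|_\circ\le R+\tau$. On $A$, we have $W_{R+2\tau}\ge(1-e^{-\ell})^2\ge(1-\kappa)^2$. By \eqref{eq:R}, the number of points $u_i$ in $A$ is at most $4N(R+2\tau)^2/(1-\kappa)^2\le p$.

For uniform $\phi$, the mean of $\gamma_\phi$ has density $W_R/(4R^2)$. The integral of $w_R$ over $\{|x|_\circ>R+\tau\}$ is at most $2Re^{-\ell}$. So \eqref{eq:indep} gives $\bE[\gamma_\phi(A^c)]\le2e^{-\ell}\le\kappa^2\epsilon$, and the event $\gamma_\phi(A^c)\le\kappa\epsilon$ has probability at least $1-\kappa$.

Let $\gamma$ be $\gamma_\phi$ conditioned on this event. Parts 1 and 2 hold. The mean of $\gamma$ has density at most
\[
\frac1{4R^2(1-\kappa)}=\frac{N}{p(1-\kappa)(1-5\kappa)^2}\le\frac{1-\kappa}{1-12\kappa}\cdot\frac Np .
\]
Part 3 follows from \eqref{eq:N} and $(1+\kappa)/(1-12\kappa)\le1+\delta$.
\end{IEEEproof}

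\noindent{\bf Proof of Theorem \ref{thm:general}:}
The lower bound is \eqref{eq:block} with $K=L$. For the upper bound we may assume $U<1$, and draw $\gamma$ from Proposition \ref{prop:hard}. The output of any estimator is independent of $\gamma$, so it captures a mean power of at most $(1-\kappa)UM$. Every realization lies in $\clS_p(\epsilon)$ and has $\|\bfS\|_{(p)}\ge(1-\kappa)M$. Hence $\Gamma_p^*(\epsilon)\le U$. \hfill$\blacksquare$

\subsection{Stability of the Completion}

In this subsection $M=Q$, $q=q_1$ and $\epsilon>0$. Fix $\bfS,\bfS'\in\clS_p(\epsilon)$ with the same sketch, and let $g=f-f'$ be the difference of their correlation sequences.

We group the holes $aq_1+bq_2$ by their \emph{level} $i=a+b$. For $0\le i\le q$, let
\[
g_i(b)=\begin{cases}g((i-b)q_1+bq_2),&0<b<i,\\0,&\text{otherwise},\end{cases}
\qquad G_i(\xi)=\sum_b g_i(b)e(b\xi),\qquad \mu(x)=\max_{0\le i\le x}\|G_i\|_1.
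\]
If $i-q<b\le0$ or $i\le b<q$, then $(i-b)q_1+bq_2$ is a difference of two elements of $\clD$, and $g$ vanishes there. Thus
\begin{equation}\label{eq:agree}
g_i(b)=g(iq_1+b\Delta)\quad\text{for all }i-q<b<q,\qquad\text{where }\Delta=q_2-q_1.
\end{equation}

The plan is as follows. The rank of $\bfS-\bfS'$ is shared among the frequencies $\xi$. So, outside a set of $\xi$ of measure $O(p/(qJ))$, the sequence $i\mapsto G_i(\xi)$ nearly obeys a recurrence of length $J$. There it can be continued in $i$ at a cost $e^{O(J)}$. The Remez inequality then recovers the remaining $\xi$ at a cost $e^{O(ip/(qJ))}$. Balancing the two costs produces the square root.

\begin{proposition}\label{prop:slices}
Let $0<\delta<1$, $D=500/\delta^3$ and $n\ge J\ge1$. Let $\alpha_t$, $t\in[n]$, and $\beta_{t'}$, $t'\in[J]$, be nonnegative integers with $\alpha_t+\beta_{t'}\le(1-\delta)q$. Put $\bfH(\xi)=[G_{\alpha_t+\beta_{t'}}(\xi)]$. There is a set $E\subset[0,1)$ with
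\[
|E|\le\frac{2Dp}{qJ},\qquad\int_{E^c}s_J(\bfH(\xi))\,d\xi\le2Dn\epsilon.
\]
Moreover, $\mu((1-\delta)q)\le D$. \hfill$\square$
\end{proposition}
\begin{IEEEproof}
For $\tau>0$, define
\[
\Psi(\bfX)=\sum_l\min\{s_l(\bfX),\tau\}=\min_{\bfY}\big(\tau\operatorname{rank}\bfY+\|\bfX-\bfY\|_*\big).
\]
The two expressions agree because truncating the singular value decomposition is optimal in the nuclear norm. The first shows that $\Psi$ is unitarily invariant and additive over direct sums. The second shows that it is subadditive. We claim that
\begin{equation}\label{eq:psi}
\int_0^1\Psi(\bfH(\xi))\,d\xi\le D\Big(\frac{p\tau}q+n\epsilon\Big).
\end{equation}

Fix $\theta$, and let $\xi_l=\theta+l/q$ for $l\in[q]$. The vectors $\mathbf v_l=q^{-1/2}(e(-b\xi_l))_{b\in[q]}$ are orthonormal. So $\bfX=\sum_l\bfH(\xi_l)\otimes\mathbf v_l\mathbf v_l^\herm$ satisfies $\Psi(\bfX)=\sum_l\Psi(\bfH(\xi_l))$. Each $g_i$ is supported in $(0,q)$, so summing over $l$ gives
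\[
\bfX=\bfY_0+e(q\theta)\bfY_1,\qquad[\bfY_\nu]_{(t,b),(t',b')}=g_{\alpha_t+\beta_{t'}}(b+\nu q-b').
\]
Cut $[q]$ into at most $9/\delta$ intervals of at most $\lceil\delta q/8\rceil$ integers. Applying this partition to $b$ and $b'$ cuts $\bfY_0$ and $\bfY_1$ into at most $162/\delta^2$ tiles in total.

Consider a nonzero tile. One of its entries has $0<b+\nu q-b'<(1-\delta)q$, so all of them have
\[
-\delta q/4<b+\nu q-b'<(1-3\delta/4)q.
\]
By \eqref{eq:agree}, the tile equals $[g(x-y)]$, with row positions $x=\alpha_tq_1+(b+\nu q)\Delta$ and column positions $y=-\beta_{t'}q_1+b'\Delta$. Positions may repeat. Any two of them, of either kind, differ by $i_1q_1+i_2\Delta$ with $|i_1|,|i_2|\le(1-3\delta/4)q$. Their diameter is therefore at most $(1-3\delta/4)M$, and at least $3\delta M/4$ integer shifts $z$ move all of them into $[M]$.

For each such shift, \eqref{eq:split} gives $[f(x-y)]=[\bfR_{x+z,y+z}]+[\bfE_{x+z,y+z}]$. The first matrix has rank at most $p$. Since $\bfE$ is a Gram matrix, the second has nuclear norm at most
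\[
\frac12\Big(\sum_x\bfE_{x+z,x+z}+\sum_y\bfE_{y+z,y+z}\Big).
\]
Each sum has at most $nq$ terms, so the average of this bound over $z$ is at most $4nq\epsilon/(3\delta)$. Choosing the best $z$, and treating $f'$ in the same way, we find that the tile has $\Psi\le(3/\delta)(p\tau+nq\epsilon)$. Summing over the tiles and integrating over $\theta\in[0,1/q)$ proves \eqref{eq:psi}.

Now take $\tau=nq\epsilon/p$ and $E=\{\xi:s_J(\bfH(\xi))>\tau\}$. We have $\Psi(\bfH)=J\tau$ on $E$ and $\Psi(\bfH)\ge s_J(\bfH)$ on $E^c$, which gives the two bounds.

Finally, \eqref{eq:split} also holds with $\bfR=\mathbf 0$ and $\bfE=\bfS$. So \eqref{eq:psi} holds with $(p,\epsilon)$ replaced by $(0,1)$. Taking $n=J=1$ and $\tau\to\infty$ gives $\|G_i\|_1\le D$ for $i\le(1-\delta)q$.
\end{IEEEproof}

\begin{proposition}\label{prop:step}
Let $\delta,D$ be as above. Let $h,J,N$ be positive integers with $N\ge2J$, $(N+1)h\le(1-\delta)q$ and $16Dp\le qJ$. If $i\ge0$ and $t=\lfloor i/h\rfloor\le N$, then
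\[
\|G_i\|_1\le4D\cdot88^J\exp\Big(\frac{8Dpi}{qJ}\Big)\Big[4^t\big((N+1)\epsilon+\mu(Jh)\big)+2^{t-N}\Big].
\]
\hfill$\square$
\end{proposition}
\begin{IEEEproof}
Write $i=i_0+th$ with $0\le i_0<h$. For each $\xi$, apply Proposition \ref{prop:extra} to $x_l=G_{i_0+lh}(\xi)$, $0\le l\le N$. Its Hankel matrix has the form required by Proposition \ref{prop:slices}, with $n=N-J+2\le N+1$. Integrating over the complement of the resulting set $E$ gives
\[
\int_{E^c}|G_i|\le44^J\Big[4^t\big(2D(N+1)\epsilon+J\mu(Jh)\big)+2^{t-N}JD\Big].
\]
Now apply Proposition \ref{prop:remez} to $G_i$, which has degree at most $i$, with $\rho=2Dp/(qJ)\le1/8$. Then use $J\le2^J$.
\end{IEEEproof}

We iterate this estimate over geometrically growing levels.

\begin{proposition}\label{prop:stable}
Let $c_0=10^{-7}$ and $\lambda=\log(1/\epsilon)$. If $c_0^{-2}\le\lambda^2\le p\le c_0q$, then $\mu(c_0^2\lambda^2q/p)\le e^{-\lambda/2}$. \hfill$\square$
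\end{proposition}
\begin{IEEEproof}
Take $\delta=1/2$, so that $D=4000$ and $16Dp\le q$. Let $n_l=4^lq/p$, and let $l^*$ be the least integer with $2^{l^*}>c_0\lambda$. We show by induction that
\begin{equation}\label{eq:ind}
\mu(n_l)\le\exp(33D\,2^l)\,\lambda\epsilon,\qquad0\le l\le l^*.
\end{equation}
For $i\le n_0$, Proposition \ref{prop:slices} with $n=J=1$ and Proposition \ref{prop:remez} with $\rho=2Dp/q$ give $\|G_i\|_1\le4De^{8D}\epsilon$. This settles $l=0$.

For $l<l^*$, apply Proposition \ref{prop:step} with
\[
J=2^l\le c_0\lambda,\qquad h=\lfloor Jq/p\rfloor,\qquad N=8J+\lceil2\lambda\rceil.
\]
Then $N+1\le3\lambda$, $(N+1)h\le3c_0\lambda^2q/p\le q/2$, and $Jh\le n_l$. Let $i\le n_{l+1}$. Since $h\ge Jq/(2p)$, we have $t\le8J$, and hence $2^{t-N}\le\epsilon$. Also, $8Dpi/(qJ)\le32DJ$. Therefore
\[
\mu(n_{l+1})\le4D\,(88\cdot4^8e^{32D})^J\big(4\lambda\epsilon+\mu(n_l)\big)\le e^{33DJ}\max\{\lambda\epsilon,\mu(n_l)\},
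\]
which completes the induction.

Finally, $n_{l^*}\ge c_0^2\lambda^2q/p$ and $33D\,2^{l^*}\le66Dc_0\lambda\le\lambda/4$. As $\lambda\le e^{\lambda/4}$, the claim follows from \eqref{eq:ind}.
\end{IEEEproof}

\noindent{\bf Proof of Theorem \ref{thm:main}:}
For $M=Q$, we have $2\sqrt M\le L\le3\sqrt M$. The upper bound in part 1 follows from Theorem \ref{thm:general} with $\delta=1$, because $L/M\le3/p$.

For the lower bounds, let $\bfS'$ be the completion chosen by LRC, and let $p\le K\le q^2$. By Proposition \ref{prop:holes}, the number of holes below $K$ is at most $K^2/(2M)$, the area of the triangle $\{a,b\ge0:aq_1+bq_2\le K\}$. Each such hole $k$ has level $i\le K/q$, and $g(k)$ is a Fourier coefficient of $G_i$. Hence
\[
|g(k)|\le\mu_K:=\min\{2,\mu(K/q)\},\qquad\|\bfS_K-\bfS'_K\|^2\le\mu_K^2K^3/M.
\]
By \eqref{eq:block} for $\bfS'$ and the Cauchy--Schwarz inequality, the output of LRC satisfies
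\begin{equation}\label{eq:capture}
\tr(\bfV^\herm\bfS\bfV)\ge\|\bfS'_K\|_{(p)}-\sqrt p\,\|\bfS_K-\bfS'_K\|\ge K\Big(1-2\epsilon-\mu_K\sqrt{pK/M}\Big).
\end{equation}
Dividing by $M\ge\|\bfS\|_{(p)}$ gives a lower bound on $\Gamma_p$.

\emph{Part 1.} Let $\lambda=\min\{\log(1/\epsilon),\sqrt p\}$. We must show that $\Gamma_p\ge c\lambda^2/p$. If $\lambda<1/c_0$, take $K=\lfloor M/(64p)\rfloor\ge p$. With $\mu_K\le2$, \eqref{eq:capture} gives $\Gamma_p\ge1/(512p)$, which suffices.

Otherwise, take $K=\lfloor c_0^2\lambda^2q^2/p\rfloor\ge p$. Both matrices lie in $\clS_p(e^{-\lambda})$, so Proposition \ref{prop:stable} gives $\mu_K\sqrt{pK/M}\le\lambda e^{-\lambda/2}\le1/4$. Hence $\Gamma_p\ge K/(4M)\ge c_0^2\lambda^2/(16p)$.

\emph{Part 2.} Let $\delta<1/5$. Let $\Lambda$ be an integer, sufficiently large in terms of $\delta$, and put $\lambda=\Lambda\sqrt p$. For a suitable $C_\delta$, the hypothesis gives $\epsilon\le e^{-\lambda}$ and $\lambda^2\le c_0q$. Both matrices then lie in $\clS_{\lambda^2}(e^{-\lambda})$. Proposition \ref{prop:stable}, applied to this larger class, gives $\mu(c_0^2q)\le e^{-\lambda/2}$.

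Apply Proposition \ref{prop:step} once more, with the original $p$ and with
\[
J=\lceil\sqrt p\,\rceil,\qquad h=\lfloor10q/\lambda\rfloor,\qquad N=\lfloor(1-\delta)q/h\rfloor-1.
\]
Here $\lambda/10\le q/h\le\lambda/5$. For large $\Lambda$, the hypotheses of the proposition hold, and $Jh\le20q/\Lambda\le c_0^2q$. For $i\le(1-2\delta)q$, we have $t\le\lambda/5$ and $N-t\ge\delta\lambda/10-2\ge0$. Since $4^{\lambda/5}\le e^{0.3\lambda}$,
\[
\mu((1-2\delta)q)\le e^{C'\sqrt p}\big(\lambda e^{-\lambda/5}+2^{-\delta\lambda/10}\big),
\]
where $C'$ depends on $\delta$ but not on $\Lambda$. For large $\Lambda$, the right side is at most $\delta/\sqrt p$ for all $p\ge1$, and also $2\epsilon\le\delta$ and $q^2\ge1/\delta$. With $K=\lfloor(1-2\delta)q^2\rfloor$, \eqref{eq:capture} gives
\begin{equation}\label{eq:final}
\tr(\bfV^\herm\bfS\bfV)\ge(1-5\delta)q^2=(1-5\delta)\frac{q_1}{q_2}M.
\end{equation}
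Replacing $\delta$ by $\delta/5$ completes the proof. \hfill$\blacksquare$

\subsection{Training Length}

\noindent{\bf Proof of Theorem \ref{thm:training}:}
\emph{Lower bound.} Apply Proposition \ref{prop:hard} with $\delta=1$ and $\epsilon=e^{-c_1\sqrt p}$. For a small absolute constant $c_1$ and large $p$, we have $\epsilon\le1/4$ and $U\le1/6$. Let $\bfC_0$ be the common snapshot covariance of the resulting channels.

Restrict $\gamma$ to its at most $p$ main points and renormalize, and let $\widetilde\bfS\in\clS_p(0)$ be the new covariance. Then $\widetilde\bfS\preceq\bfS(\gamma)/(1-\kappa)$, so $\bE[\widetilde\bfS]\preceq U(M/p)\bfI$. The entries of $\widetilde\bfS$ and $\bfS(\gamma)$ differ by at most $2\epsilon$. Let $\bfC$ be the snapshot covariance of $\widetilde\bfS$.

An estimator fed with snapshots from $\mathcal{CN}(\mathbf 0,\bfC_0)$ has mean efficiency at most $1/6$ on $\widetilde\bfS$. If it reaches $1/3$ when fed with the true snapshots, then for some realization the two laws of $T$ snapshots are at total variation distance at least $1/6$. The Kullback--Leibler divergence per snapshot is at most its symmetrization, which is
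\[
\big\|\bfC_0^{-1/2}(\bfC-\bfC_0)\bfC^{-1/2}\big\|^2\le4m^2\epsilon^2\snr^2\le18M\epsilon^2\snr^2.
\]
Pinsker's inequality gives $T\ge e^{2c_1\sqrt p}/(324M\snr^2)$, which implies the claim for large $p$.

\emph{Upper bound.} Choose $\epsilon=e^{-C_1\sqrt p}$ and $K$ so that \eqref{eq:final} holds with $\delta=1/50$. Let $\widehat\bfC$ be the sample covariance of the snapshots. Pick $\bfS'$ in the compact set $\clS_p(0)$ whose sketch is closest to $\widehat\bfC-\sigma^2\bfI$ in Frobenius norm. Return the $p$ dominant eigenvectors $\bfV$ of $\bfS'_K$, padded with zeros.

Let $\bfZ$ be the Hermitian Toeplitz matrix that equals $\bfS'-\bfS$ on the measured lags and vanishes on the holes. Each entry of $\widehat\bfC$ has variance $(1+\sigma^2)^2/T$, so
\[
\bE\|\bfZ\|^2\le M\,\bE\|\bfB(\bfS'-\bfS)\bfB^\herm\|^2\le4Mm^2(1+\sigma^2)^2/T.
\]
For $T\ge1800M^2(1+\sigma^2)^2/\epsilon^2$, we therefore have $\|\bfZ\|\le\epsilon$ with probability at least $0.99$. In that case, the matrices
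\[
\frac{\bfS+\bfZ+\epsilon\bfI}{1+\epsilon}\qquad\text{and}\qquad\frac{\bfS'+\epsilon\bfI}{1+\epsilon}
\]
lie in $\clS_p(\epsilon)$ and have the same sketch. Moreover, $\bfV$ is the output of LRC for the second matrix. By \eqref{eq:final}, $\tr(\bfV^\herm\bfS\bfV)\ge0.45M-2\epsilon p\ge0.4M$. Hence $\bE[\Gamma_p]\ge0.39$. \hfill$\blacksquare$

\end{document}
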